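\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\dpar}{d_{\rm par}}

\title{A Minimum Principle for Gaussian KL-Unbalanced Barycenters:\\
Short Proofs of Attainment and Fixed-Point Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
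We revisit the Gaussian-restricted barycenter problem for Kullback--Leibler unbalanced optimal transport. Yang and Zhang proved that barycenters exist and that their majorization--minimization (MM) iteration converges, with finite length, from every nondegenerate initialization. We give a short, self-contained proof of both results. It rests on a minimum principle: after one MM step, the smallest covariance eigenvalue has either increased strictly or is at least the smallest eigenvalue among the inputs. Together with descent, this places every Gaussian in an explicit compact invariant set. Minimizing over that set gives attainment, and the classical \L{}ojasiewicz inequality on the same set gives convergence. The argument also yields a sharp lower bound on stationary covariances that does not depend on the penalties, masses, weights, or means.
\end{abstract}

\section{Introduction}

Unbalanced optimal transport compares measures of different masses by charging a divergence for departures from the prescribed marginals~\cite{LMS}. For the quadratic cost and Kullback--Leibler (KL) penalties, transport between two Gaussians can be solved explicitly. Yang and Zhang~\cite{YZ} used this solution to study the barycenter of several Gaussians within the Gaussian family. They showed that the minimum is attained and that a moment-matching MM iteration always converges to a stationary point.

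The main obstacle to both results is compactness. The objective stays bounded as a covariance eigenvalue tends to zero, so a bound on its value does not keep a sequence inside the positive-definite cone. In~\cite{YZ} this obstacle is met twice, by different methods, once for minimizing sequences and once for MM trajectories. We show that one elementary eigenvalue comparison settles both cases.

\subsection{Related work and comparison}

The closest work is~\cite{YZ}. Its attainment proof bounds Gaussian KL sublevels, derives a derivative estimate of order $t^{-1/2}$ at a small eigenvalue $t$, and integrates that estimate along rank-one paths (Lemmas~2.4 and 3.4--3.7 and Theorem~3.8 there). Its convergence proof obtains an orbit-dependent eigenvalue bound from operator monotonicity of the square root. It then proves a relative-error estimate for a jointly analytic surrogate and passes to logarithmic coordinates in order to apply the abstract theorem of~\cite{ABS} (Lemmas~5.6, 5.9 and 5.10 there). None of these steps is needed below. We also do without Gelbrich's inequality and the convexity and differential of the Bures distance. We keep the broad plan of~\cite{YZ} for convergence, namely descent, compactness, and analyticity.

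Several ingredients are known, and we reprove them in the form we need. The Riccati solution and the quadratic certificate for the pairwise problem come from~\cite{YZpair}, and the log-determinant form of its value appears in~\cite{YZspec}; see also~\cite{Janati,NGK}. The mass profile and the majorization are from~\cite{YZ}. The majorization is a version of the basic inequality behind the EM algorithm~\cite{DLR}, whose gradient interpretation is developed in~\cite{KKS}. The final summation argument is that of Absil, Mahony, and Andrews~\cite{AMA}, with a covering step as in~\cite{BST}.

Our minimum principle sharpens \cite[Lemma~5.6]{YZ}, where the threshold is a lower bound for an adjusted covariance and has to be estimated separately. Here the threshold is read off from the inputs. In the balanced case, invariant spectral bounds were used for existence by Agueh and Carlier~\cite{AC} and for convergence by Altschuler et al.~\cite{ACGS}.

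\subsection{Problem and contributions}

Let $\G$ be the set of nondegenerate Gaussian probabilities $\N(m,\Sigma)$ on $\R^d$. We identify $\G$ with the open convex set of pairs $(m,\Sigma)$ with $\Sigma\succ0$. Gradients, analyticity, and compactness refer to the Euclidean distance
\[
\dpar\bigl(\N(m,\Sigma),\N(m',\Sigma')\bigr)^2=|m-m'|^2+\|\Sigma-\Sigma'\|_F^2 .
\]
A Gaussian and its density are denoted by the same letter. We write $|x|_B^2=x^\top Bx$, and $\ell(B)$ for the smallest eigenvalue of a symmetric matrix $B$. For $\nu=\N(m,\Sigma)$ we put $\ell(\nu)=\ell(\Sigma)$.

Fix $\tau_0,\tau_1>0$, and set $s=\tau_0+\tau_1$ and $\theta=\tau_0/s$. For finite measures, $\KL(r\beta\mid\beta)=\int(r\log r-r+1)\,d\beta$, and the divergence is $+\infty$ without absolute continuity. The unbalanced cost and its normalized version are
\begin{align}
\U(\alpha,\beta)&=\inf_{\gamma\ge0}\Bigl\{\int|x-y|^2d\gamma+\tau_0\KL(\gamma_0\mid\alpha)+\tau_1\KL(\gamma_1\mid\beta)\Bigr\},\label{eq:U}\\
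\A(\mu,\nu)&=\inf_{p,q}\bigl\{W_2^2(p,q)+\tau_0\KL(p\mid\mu)+\tau_1\KL(q\mid\nu)\bigr\}.\label{eq:A}
\end{align}
Here $\gamma$ is a finite measure on $\R^d\times\R^d$ with marginals $\gamma_0,\gamma_1$, and $p,q$ are arbitrary probabilities on $\R^d$.

The data are shapes $\mu_i=\N(m_i,\Sigma_i)\in\G$, masses $a_i>0$, and weights $\lambda_i>0$ with $\sum_{i=1}^n\lambda_i=1$. A \emph{barycenter} is a minimizer of
\[
\F(b,\nu)=\sum_i\lambda_i\U(a_i\mu_i,b\nu),\qquad b>0,\quad\nu\in\G,
\]
and $\Phi(\nu)=\inf_{b>0}\F(b,\nu)$ is the profiled objective. Put
\[
A_i(\nu)=\A(\mu_i,\nu),\qquad
\Z(\nu)=\sum_i\lambda_ia_i^\theta e^{-A_i(\nu)/s},\qquad
\omega_i(\nu)=\frac{\lambda_ia_i^\theta e^{-A_i(\nu)/s}}{\Z(\nu)} .
\]
By Proposition~\ref{prop:pair} below, problem \eqref{eq:A} for $(\mu_i,\nu)$ has a unique minimizer $(p_i,q_i)$, and $q_i=\N(v_i,Q_i)\in\G$. The MM map of~\cite{YZ} sends $\nu$ to the Gaussian $T\nu=\N(m^+,\Sigma^+)$ with the same first two moments as the mixture $\sum_i\omega_i(\nu)q_i$:
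\begin{equation}\label{eq:T}
m^+=\sum_i\omega_iv_i,\qquad
\Sigma^+=\sum_i\omega_i\bigl[Q_i+(v_i-m^+)(v_i-m^+)^\top\bigr].
\end{equation}
With $\sigma_*=\min_i\ell(\Sigma_i)$, we prove the following.
\begin{enumerate}[label=(\roman*)]
\item \emph{Minimum principle.} For every $\nu\in\G$, either $\ell(T\nu)\ge\sigma_*$ or $\ell(T\nu)>\ell(\nu)$. Every point therefore lies in an explicit compact $T$-invariant set (Proposition~\ref{prop:trap}).
\item \emph{Attainment.} The set of barycenters is nonempty and compact (Theorem~\ref{thm:attain}). This is \cite[Theorem~3.8]{YZ}, with the additional bound $\Sigma\succeq\sigma_*I$.
\item \emph{MM convergence.} Every trajectory of $T$ has finite length and converges to a stationary fixed point, and the profiled masses converge with it (Theorem~\ref{thm:main}). This is \cite[Theorem~5.11]{YZ}, with an explicit covariance bound along the trajectory.
\end{enumerate}
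Apart from standard facts about Gaussians, relative entropy, and matrices, the only result we import is \L{}ojasiewicz's gradient inequality. It is used only for (iii).

Section~\ref{sec:pair} treats a single pair of Gaussians. Section~\ref{sec:var} constructs the invariant sets and proves attainment, and Section~\ref{sec:conv} proves convergence.

\section{Gaussian reduction of the pairwise problem}\label{sec:pair}

In this section $\mu=\N(m_0,\Sigma_0)\in\G$ is fixed, $\nu=\N(m,\Sigma)\in\G$ varies, and $\eta_j=\tau_j/2$. Consider the quadratic polynomial
\[
E(x,y)=|x-y|^2+\eta_0|x-m_0|^2_{\Sigma_0^{-1}}+\eta_1|y-m|^2_{\Sigma^{-1}} .
\]
Its homogeneous quadratic part $E_0$, obtained by setting $m_0=m=0$, is positive definite. Hence $E$ has a unique minimizer $(u,v)$, which is analytic in $\nu$ by Cramer's rule, and
\begin{equation}\label{eq:center}
E(x,y)=E(u,v)+E_0(x-u,y-v).
\end{equation}

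\subsection{Completing the square}

\begin{lemma}\label{lem:square}
There are matrices $L,P,Q\succ0$, depending analytically on $\Sigma$, such that
\begin{gather}
Q=LPL,\qquad \eta_0(P^{-1}-\Sigma_0^{-1})=I-L,\qquad \eta_1(Q^{-1}-\Sigma^{-1})=I-L^{-1},\label{eq:LPQ}\\
E_0(x,y)=|y-Lx|^2_{L^{-1}}+\eta_0|x|^2_{P^{-1}}+\eta_1|y|^2_{Q^{-1}}.\label{eq:square}
\end{gather}
Moreover, $P$ and $Q$ are bounded above uniformly in $\Sigma$.
\end{lemma}

\begin{proof}
Let $B_0=I+\eta_0\Sigma_0^{-1}$, $B_1=I+\eta_1\Sigma^{-1}$, $G=B_1^{1/2}B_0B_1^{1/2}$, and $\rho=\eta_0/\eta_1$. The positive-definite matrix
\[
S=\frac1{2\rho}\Bigl[(\rho-1)I+\bigl((\rho-1)^2I+4\rho G\bigr)^{1/2}\Bigr]
\]
solves $\rho(S^2-S)=G-S$. Thus $L=B_1^{-1/2}SB_1^{-1/2}\succ0$ solves $\rho(LB_1L-L)=B_0-L$. In terms of
\[
X=\eta_0^{-1}(B_0-L),\qquad Y=\eta_1^{-1}(B_1-L^{-1}),
\]
this equation says $X=LYL$. Expanding the square gives
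\[
E_0(x,y)=x^\top B_0x-2x^\top y+y^\top B_1y=|y-Lx|^2_{L^{-1}}+\eta_0x^\top Xx+\eta_1y^\top Yy .
\]
On the graph $y=Lx$ we obtain
\[
x^\top Xx=y^\top Yy=\tfrac2sE_0(x,y)\ge\tfrac2s\bigl(|x-y|^2+\eta_0|x|^2_{\Sigma_0^{-1}}\bigr)\ge c\,(|x|^2+|y|^2),
\]
with $c>0$ independent of $\Sigma$. As $L$ is invertible, $X,Y\succeq cI$. So $P=X^{-1}$ and $Q=Y^{-1}$ are positive definite, are bounded by $c^{-1}I$, and satisfy \eqref{eq:LPQ}--\eqref{eq:square}. Analyticity follows from that of inversion and of the square root on positive-definite matrices.
\end{proof}

\begin{proposition}\label{prop:pair}
The unique minimizer in \eqref{eq:A} is $p=\N(u,P)$, $q=\N(v,Q)$, and
\begin{equation}\label{eq:value}
\A(\mu,\nu)=E(u,v)+\eta_0\log\frac{\det\Sigma_0}{\det P}+\eta_1\log\frac{\det\Sigma}{\det Q}.
\end{equation}
In particular, $q$ and $\A(\mu,\nu)$ are analytic in $\nu$.
\end{proposition}

\begin{proof}
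Let $A_*$ be the right side of \eqref{eq:value}. Writing out the four Gaussian densities and using \eqref{eq:center} and \eqref{eq:square}, we find
\begin{equation}\label{eq:cert}
|x-y|^2+\tau_0\log\frac{p(x)}{\mu(x)}+\tau_1\log\frac{q(y)}{\nu(y)}=A_*+|y-v-L(x-u)|^2_{L^{-1}} .
\end{equation}
Let $(p',q')$ have finite objective in \eqref{eq:A}. Both measures have finite second moments, by the entropy inequality $\varepsilon\int|x|^2dp'\le\KL(p'\mid\mu)+\log\int e^{\varepsilon|x|^2}d\mu$ for small $\varepsilon>0$ and its analogue for $q'$. Hence $\KL(p'\mid\mu)=\KL(p'\mid p)+\int\log(p/\mu)\,dp'$, and likewise for $q'$. Integrating \eqref{eq:cert} against couplings of $p'$ and $q'$ shows that the objective at $(p',q')$ is at least
\[
A_*+\tau_0\KL(p'\mid p)+\tau_1\KL(q'\mid q).
\]
Since $Q=LPL$, the map $x\mapsto v+L(x-u)$ sends $p$ to $q$. The last term of \eqref{eq:cert} vanishes on its graph, so $(p,q)$ attains the value $A_*$.
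\end{proof}

\subsection{Coercivity and the minimum principle}

\begin{lemma}\label{lem:coercive}
For $\sigma>0$ and $C\in\R$, the set $\{\nu\in\G:\ell(\nu)\ge\sigma,\ \A(\mu,\nu)\le C\}$ is compact.
\end{lemma}

\begin{proof}
Since $P$ and $Q$ are uniformly bounded, \eqref{eq:value} bounds $E(u,v)+\eta_1\log\det\Sigma$ from above on this set. Both summands are bounded below there, so each is bounded. The bound on $\det\Sigma$ and the inequality $\Sigma\succeq\sigma I$ bound $\Sigma$. The three terms of $E(u,v)$ then bound $u-v$, $u-m_0$, and $v-m$, and hence $m$. The set is closed in the ambient Euclidean space by continuity of $\A(\mu,\cdot)$.
\end{proof}

The next lemma is the key step. It follows by testing \eqref{eq:LPQ} on an eigenvector for the smaller of $\ell(P)$ and $\ell(Q)$.

\begin{lemma}[Minimum principle]\label{lem:min}
Either $\ell(Q)\ge\ell(\Sigma_0)$ or $\ell(Q)>\ell(\Sigma)$.
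\end{lemma}

\begin{proof}
Suppose first that $\ell(Q)<\ell(P)$, and let $e$ be a unit vector with $Qe=\ell(Q)e$. Then
\[
\ell(Q)=(Le)^\top P(Le)\ge\ell(P)|Le|^2,
\]
so $e^\top Le\le|Le|<1$. Since $L+L^{-1}\succeq2I$, it follows that $e^\top L^{-1}e>1$. The third equation in \eqref{eq:LPQ} now gives
\[
1/\ell(Q)=e^\top Q^{-1}e<e^\top\Sigma^{-1}e\le1/\ell(\Sigma).
\]
Suppose instead that $\ell(P)\le\ell(Q)$, and let $e$ be a unit vector with $Pe=\ell(P)e$. From $P=L^{-1}QL^{-1}$ we get in the same way $|L^{-1}e|\le1$ and $e^\top Le\ge1$. The second equation in \eqref{eq:LPQ} gives $1/\ell(P)\le1/\ell(\Sigma_0)$. Thus $\ell(Q)\ge\ell(P)\ge\ell(\Sigma_0)$.
\end{proof}

\section{Variational structure and stationarity}\label{sec:var}

\subsection{Mass profiling and majorization}

Put $f=-s\log\Z$ and $\bar a=\sum_i\lambda_ia_i$. By Proposition~\ref{prop:pair}, both $f:\G\to\R$ and $T:\G\to\G$ are real analytic.

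\begin{lemma}\label{lem:mass}
The function $\F(\cdot,\nu)$ has the unique minimizer $b(\nu)=\Z(\nu)^{1/\theta}=e^{-f(\nu)/\tau_0}$, and $\Phi=\tau_0(\bar a-e^{-f/\tau_0})$. In particular, $\Phi$ and $f$ have the same minimizers and the same stationary points.
\end{lemma}

\begin{proof}
In \eqref{eq:U}, write $\gamma$ as $M\ge0$ times a probability measure. The scaling rule $\KL(Mp\mid a\mu)=M\KL(p\mid\mu)+M\log(M/a)-M+a$ yields
\begin{align*}
\U(a\mu,b\nu)&=\tau_0a+\tau_1b+\min_{M\ge0}M\Bigl[\A(\mu,\nu)+s\log\frac{M}{a^\theta b^{1-\theta}}-s\Bigr]\\
&=\tau_0a+\tau_1b-sa^\theta b^{1-\theta}e^{-\A(\mu,\nu)/s}.
\end{align*}
Hence $\F(b,\nu)=\tau_0\bar a+\tau_1b-sb^{1-\theta}\Z(\nu)$. This is strictly convex in $b$, and its derivative vanishes at $b^\theta=\Z(\nu)$, where its value is $\tau_0(\bar a-b)$.
\end{proof}

\begin{lemma}\label{lem:MM}
Let $\nu=\N(m,\Sigma)$, $T\nu=\N(m^+,\Sigma^+)$, and $h=m^+-m$. Then
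\begin{gather}
f(\nu)-f(T\nu)\ge\tau_1\KL(T\nu\mid\nu),\label{eq:descent}\\
\nabla_mf(\nu)=-\tau_1\Sigma^{-1}h,\qquad
\nabla_\Sigma f(\nu)=\frac{\tau_1}{2}\Sigma^{-1}(\Sigma-\Sigma^+-hh^\top)\Sigma^{-1}.\label{eq:grad}
\end{gather}
In particular, $\nu$ is stationary for $\Phi$ if and only if $T\nu=\nu$.
\end{lemma}

\begin{proof}
Let $p_i,q_i,\omega_i$ be computed at $\nu$, and let $\nu'\in\G$. Using $(p_i,q_i)$ as a competitor for $A_i(\nu')$ gives $A_i(\nu')-A_i(\nu)\le\tau_1\int\log(\nu/\nu')\,dq_i$. By Jensen's inequality,
\[
f(\nu')-f(\nu)=-s\log\sum_i\omega_ie^{-(A_i(\nu')-A_i(\nu))/s}\le\tau_1\sum_i\omega_i\int\log\frac{\nu}{\nu'}\,dq_i .
\]
The integrand is a quadratic polynomial, so the mixture $\sum_i\omega_iq_i$ can be replaced by $T\nu$. Therefore
\begin{equation}\label{eq:MM}
f(\nu')-f(\nu)\le\tau_1\bigl[\KL(T\nu\mid\nu')-\KL(T\nu\mid\nu)\bigr].
\end{equation}
The choice $\nu'=T\nu$ gives \eqref{eq:descent}. The two sides of \eqref{eq:MM} are smooth in $\nu'$ and agree at $\nu'=\nu$, so their gradients agree there. This gives \eqref{eq:grad}, by the formula
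\begin{equation}\label{eq:KL}
2\KL\bigl(\N(m_1,S_1)\mid\N(m_2,S_2)\bigr)=|m_1-m_2|^2_{S_2^{-1}}+\tr(S_2^{-1}S_1)-d+\log\frac{\det S_2}{\det S_1}.
\end{equation}
The gradient \eqref{eq:grad} vanishes exactly when $h=0$ and $\Sigma^+=\Sigma$.
\end{proof}

\subsection{Invariant sets and global attainment}

\begin{proposition}[Compact invariant sets]\label{prop:trap}
For $C\in\R$ and $0<\sigma\le\sigma_*$, the set
\[
\K(C,\sigma)=\{\nu\in\G:f(\nu)\le C,\ \ell(\nu)\ge\sigma\}
\]
is compact and is mapped into itself by $T$. Every fixed point of $T$ satisfies $\ell(\nu)\ge\sigma_*$.
\end{proposition}

\begin{proof}
We have $\min_iA_i\le f+s\log\sum_i\lambda_ia_i^\theta$. So $\K(C,\sigma)$ is a closed subset of the union of $n$ compact sets from Lemma~\ref{lem:coercive}.

By \eqref{eq:T}, $\Sigma^+\succeq\sum_i\omega_iQ_i$, so $\ell(T\nu)\ge\ell(Q_j)$ for some $j$. Lemma~\ref{lem:min} for the pair $(\mu_j,\nu)$ shows that
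\begin{equation}\label{eq:dichotomy}
\ell(T\nu)\ge\sigma_*\qquad\text{or}\qquad\ell(T\nu)>\ell(\nu).
\end{equation}
Invariance follows from \eqref{eq:descent} and \eqref{eq:dichotomy}. At a fixed point, only the first alternative is possible.
\end{proof}

For $\nu\in\G$, write $\K_\nu=\K\bigl(f(\nu),\min\{\ell(\nu),\sigma_*\}\bigr)$. This compact invariant set contains $\nu$.

\begin{theorem}[Global attainment]\label{thm:attain}
The set $\operatorname{argmin}\Phi=\operatorname{argmax}\Z$ is nonempty and compact. Its elements are fixed points of $T$ and satisfy $\Sigma\succeq\sigma_*I$. The barycenters are exactly the pairs $(\Z(\nu)^{1/\theta},\nu)$ with $\nu\in\operatorname{argmax}\Z$, and they form a compact set.
\end{theorem}

\begin{proof}
Given $\nu\in\G$, let $\hat\nu$ minimize $f$ on $\K_\nu$. Since $T\hat\nu\in\K_\nu$, inequality \eqref{eq:descent} forces $T\hat\nu=\hat\nu$. Thus $\ell(\hat\nu)\ge\sigma_*$ and $f(\hat\nu)\le f(\nu)$. It follows that the infimum of $f$ over $\G$ equals its infimum over $\{\ell\ge\sigma_*\}$. The latter is attained because the sets $\K(C,\sigma_*)$ are compact.

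By \eqref{eq:descent}, every global minimizer is a fixed point. The set of minimizers is therefore the compact set $\K(\min f,\sigma_*)$. The assertions about barycenters follow from Lemma~\ref{lem:mass} and continuity of $\Z$.
\end{proof}

\begin{remark}
The bound $\sigma_*$ is sharp. If all the $\mu_i$ equal $\mu$, then $A_i(\mu)=0$, so $\mu$ maximizes $\Z$, and $\ell(\mu)=\sigma_*$.
\end{remark}

\section{MM iteration and convergence}\label{sec:conv}

We use the gradient inequality of \L{}ojasiewicz~\cite{Loj} in the following form (see also~\cite{AMA}). If $g$ is real analytic near a point $z\in\R^N$, then there are $\kappa\in(0,1)$ and $C_0<\infty$ such that
\begin{equation}\label{eq:Loj}
|g(w)-g(z)|^{1-\kappa}\le C_0\|\nabla g(w)\|\qquad\text{for all $w$ near $z$.}
\end{equation}

\begin{theorem}[Finite-length convergence]\label{thm:main}
Let $\nu^0\in\G$ be arbitrary, and put $\nu^{k+1}=T\nu^k$ and $b^k=b(\nu^k)$. The trajectory stays in the compact set $\K_{\nu^0}\subset\G$, so that $\ell(\nu^k)\ge\min\{\ell(\nu^0),\sigma_*\}$ for all $k$, and
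\[
\sum_{k=0}^\infty\Bigl(|b^{k+1}-b^k|+\dpar(\nu^{k+1},\nu^k)\Bigr)<\infty .
\]
The shapes $\nu^k$ converge to a point $\nu_\infty\in\G$ that is fixed by $T$, is stationary for $\Phi$, and satisfies $\ell(\nu_\infty)\ge\sigma_*$. The finite Gaussians $b^k\nu^k$ converge in mass, mean, and covariance to $b(\nu_\infty)\nu_\infty$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:trap}, the trajectory stays in $\K=\K_{\nu^0}$. Hence $f(\nu^k)$ decreases to a finite limit $f_\infty$. Put
\[
\Delta_k=f(\nu^k)-f_\infty,\qquad\delta_k=\dpar(\nu^{k+1},\nu^k).
\]

\emph{Step 1: two estimates.}
Choose $\Lambda$ with $\Sigma\preceq\Lambda I$ on $\K$, and let $\nu=\N(m,\Sigma)\in\K$. By \eqref{eq:KL}, the function $(m',\Sigma')\mapsto\KL(\N(m',\Sigma')\mid\nu)$ vanishes together with its gradient at $\nu$. On the convex set $\{0\prec\Sigma'\preceq\Lambda I\}$, its Hessian in a direction $(\xi,H)$ is
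\[
|\xi|^2_{\Sigma^{-1}}+\tfrac12\|\Sigma'^{-1/2}H\Sigma'^{-1/2}\|_F^2\ge\Lambda^{-1}|\xi|^2+\tfrac12\Lambda^{-2}\|H\|_F^2 .
\]
So $\KL(T\nu\mid\nu)$ is at least a fixed positive multiple of $\dpar(T\nu,\nu)^2$ on $\K$. Also, $\Sigma^{-1}$ and $h$ in \eqref{eq:grad} are bounded on $\K$. Lemma~\ref{lem:MM} thus provides constants $c,C>0$ with
\begin{equation}\label{eq:two}
\Delta_k-\Delta_{k+1}\ge c\,\delta_k^2,\qquad\|\nabla f(\nu^k)\|\le C\delta_k\qquad(k\ge0).
\end{equation}

\emph{Step 2: finite length.}
If some $\Delta_k$ is zero, then \eqref{eq:two} shows that the trajectory is constant from that index on. Assume therefore that all $\Delta_k$ are positive.

The compact set $\K\cap\{f=f_\infty\}$ contains every cluster point of the trajectory. Cover it by finitely many open neighborhoods, centered at its points, on which \eqref{eq:Loj} holds for $f$ and $|f-f_\infty|\le1$. Their union contains $\nu^k$ for all large $k$. Taking the smallest $\kappa$ and the largest $C_0$, we obtain $\Delta_k^{1-\kappa}\le C_0C\delta_k$ for these $k$. Concavity of $t\mapsto t^\kappa$ and \eqref{eq:two} now give
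\[
\Delta_k^\kappa-\Delta_{k+1}^\kappa\ge\kappa\,\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^{1-\kappa}}\ge\frac{\kappa c}{C_0C}\,\delta_k .
\]
The left side telescopes, so $\sum_k\delta_k<\infty$.

\emph{Step 3: the limit.}
The trajectory converges to some $\nu_\infty\in\K$, and $T\nu_\infty=\nu_\infty$ by continuity. This point is stationary by Lemma~\ref{lem:MM}, and $\ell(\nu_\infty)\ge\sigma_*$ by Proposition~\ref{prop:trap}. Finally, $b^k=e^{-f(\nu^k)/\tau_0}$ increases to $b(\nu_\infty)$, so $\sum_k|b^{k+1}-b^k|=b(\nu_\infty)-b^0$.
\end{proof}

\section{Conclusion and perspectives}

Attainment and convergence both follow from the compactness and invariance of the sets $\K(C,\sigma)$. Descent preserves the first condition defining these sets, and the minimum principle preserves the second. As in~\cite{YZ}, the limit of a trajectory is shown to be stationary, and no claim is made that it is a global minimizer.

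The local geometry, the local contraction rate, and the penalty limits in~\cite{YZ} are separate results that we have not reproved. Since $\sigma_*$ does not involve $\tau_0$ or $\tau_1$, Theorem~\ref{thm:attain} does supply the uniform lower covariance bounds needed for both penalty limits there. Whether the fixed points of $T$ are always isolated is not settled by our argument.

\end{document}
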